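\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Exact Convergence Time and a Converse Theorem for Fixed-time Gradient Methods with Adaptive Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gradient method stops within a fixed time if its gain is adapted by a suitable second-order or fractional-order law. Chen, Wei and Chen proved this for strongly convex functions with a Lipschitz gradient, with bounds that deteriorate with the condition number. Here the same algorithms are analyzed without convexity and for general vector fields. The assumption is that the speed of the unscaled flow decays at an exponential rate $\mu$, up to an overshoot factor $M$. For the second-order design, the worst-case convergence time is found in closed form. It is affine in $\ln M$, and it is finite exactly below a damping threshold that does not depend on $M$. For the fractional-order design, and for general memory kernels, the worst case is found exactly when $M=1$ and up to an additive constant for all $M$. A converse is also proved. For one-sided Lipschitz fields, the undamped and fractional-order designs converge in a fixed time if and only if the assumption holds for some $M$ and $\mu$.
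\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} gradient method (GM) is a basic tool of learning, estimation and control. Many of its variants are conveniently studied through differential equations, as has been done for Nesterov's method \cite{su} and for primal-dual methods \cite{qu}. The step size then becomes a feedback gain, and it can be designed with the tools of control theory.

A smooth flow only approaches its equilibrium asymptotically. Normalizing the gradient gives convergence in a finite time that depends on the initial point \cite{cortes,romero}. A bound valid for all initial points is called fixed-time convergence \cite{polyakov}. Garg and Panagou \cite{gargpanagou} obtained it under the Polyak--{\L}ojasiewicz (PL) inequality by combining two powers of the gradient norm; see also \cite{budhraja}. Ozaslan and Jovanovi\'c \cite{ozaslan} applied such static scalings to exponentially stable algorithms, and Garg \cite{garg26} studied them under definiteness conditions on the Jacobian. Gains that depend explicitly on time are used in \cite{aal}. These works give sufficient conditions and upper bounds.

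Chen, Wei and Chen \cite{cwc}, building on the reaching laws of \cite{reaching}, generate the gain by a linear filter instead. Their GM is $\dot x=-\theta\nabla f/\|\nabla f\|^\alpha$, where either $\dot\theta=-\lambda\theta+\rho\|\nabla f\|^\alpha$ or ${\mathscr D}^\beta\theta=\rho\|\nabla f\|^\alpha$. The fractional law is developed further in \cite{cww}. For a $\mu$-strongly convex $f$ with an $L$-Lipschitz gradient and $0<\alpha\le2$, the argument of \cite{cwc} bounds the convergence time of the first design by
\begin{equation}\label{old}
\frac{\pi}{\sqrt{\alpha\rho\mu^2/L-\lambda^2/4}},
\end{equation}
provided the radicand is positive (see Remark \ref{rem1} for the constants printed there). For the second design it gives the first zero of a Mittag-Leffler function with the same coefficient $\alpha\rho\mu^2/L$. Functions that are not strongly convex are left there as an open direction.

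This paper determines how fast these two algorithms converge and on which problems, without modifying them. The gradient may be replaced by any vector field whose flow slows down at a rate $\mu$ with an overshoot factor $M$. The worst-case time of the second-order design is shown to equal
\[
\frac1\omega\Big(\frac\pi2+\arctan\frac{\lambda}{2\omega}\Big)+\frac{\alpha\ln M}{2\sqrt{\alpha\rho\mu}-\lambda}
\]
if $\omega^2=\alpha\rho\mu-\lambda^2/4$ is positive, and to be infinite otherwise. Strongly convex functions have $M=1$, so $L$ disappears from (\ref{old}) and $\mu^2/L$ becomes $\mu$. For the fractional-order design, the exact time for $M=1$ and the exact coefficient of $\ln M$ are obtained. Finally, under a one-sided Lipschitz condition, the exponential slowing down is shown to be necessary. In particular, for convex objectives and for nonconvex ones with a Lipschitz gradient, the undamped and fractional-order designs find a global minimum in a fixed time exactly when a PL inequality holds.

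Section \ref{sec2} introduces the class of vector fields and two lemmas. Section \ref{sec3} treats the finite-time GM, and Section \ref{sec4} contains the main results on the fixed-time GMs. Section \ref{sec5} concludes.

\textbf{Notations:} The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Convolution is $(p*q)(t)=\int_0^tp(t-r)q(r)\dd r$, and ${\mathscr L}$ is the Laplace transform. A dot is a derivative in the time $t$ of the algorithm. A prime on a function of $s$ is a derivative in the time $s$ of the unscaled flow.

\section{Preliminaries}\label{sec2}
All vector fields $F:\R^n\to\R^n$, including gradients $F=\nabla f$, are locally Lipschitz. The \emph{base flow} and its \emph{speed} are
\begin{equation}\label{base}
y'(s)=-F(y(s)),\quad y(0)=x_0,\quad g(s)=\|F(y(s))\|.
\end{equation}
A point with $F(x_0)=0$ stays at rest and has convergence time zero, so such points are ignored in the proofs. For all other points, uniqueness of solutions gives $g(s)>0$ for every $s$.

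\begin{definition}
Let $M\ge1$ and $\mu>0$. A field $F$, in any dimension, belongs to $\cE(M,\mu)$ if for every $x_0$ the base flow exists on $[0,\infty)$ and $g(s)\le M\e^{-\mu s}g(0)$.
\end{definition}

Restarting the flow at $y(r)$ gives
\begin{equation}\label{env}
g(s)\le M\e^{-\mu(s-r)}g(r),\qquad 0\le r\le s.
\end{equation}
Each trajectory then has finite length and converges to a zero of $F$. The zeros need not be isolated.

\begin{definition}
A field $F$ is one-sided Lipschitz with constant $L\ge0$ if $\langle F(x)-F(z),x-z\rangle\ge-L\|x-z\|^2$ for all $x,z$.
\end{definition}

This covers every Lipschitz field and, with $L=0$, the gradient of every convex function.

\begin{definition}[\cite{karimi}]
A function $f$ with finite infimum $f^*$ is $\mu$-PL if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.
\end{definition}

For $0<\beta<1$, the Caputo derivative is ${\mathscr D}^\beta\theta=\frac{t^{-\beta}}{\Gamma(1-\beta)}*\dot\theta$. The Mittag-Leffler function $E_{a,b}(z)=\sum_{j\ge0}z^j/\Gamma(aj+b)$ satisfies
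\begin{equation}\label{ml}
{\mathscr L}\{t^{b-1}E_{a,b}(-ct^a)\}(p)=\frac{p^{a-b}}{p^a+c}.
\end{equation}
Two classical facts will be used \cite{gorenflo}. For $\lambda\ge0$, the function $t^{\beta-1}E_{\beta,\beta}(-\lambda t^\beta)$ is positive and decreasing. The function $E_{1+\beta,1}(-t^{1+\beta})$ is asymptotic to $t^{-1-\beta}/\Gamma(-\beta)<0$ as $t\to\infty$, so it has a first positive zero, denoted by $z_\beta$.

The first lemma uses standard estimates to relate the usual hypotheses to the speed.

\begin{lemma}\label{lem1}
\begin{itemize}
\item[(a)] Let $\langle F(x)-F(z),x-z\rangle\ge c\|x-z\|^2$ for all $x,z$, where $c\in\R$. Then the base flow exists on $[0,\infty)$ and $\e^{cs}g(s)$ is nonincreasing. In particular, $\nabla f\in\cE(1,\mu)$ if $f$ is $\mu$-strongly convex.
\item[(b)] Let $f$ be convex with a nonempty set $X^*$ of minimum points, and let $f(x)-f^*\ge\frac\mu2{\rm dist}(x,X^*)^2$ for all $x$ (quadratic growth). Then $\nabla f\in\cE(\e,\mu/2)$.
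\item[(c)] Let $F$ be $L$-Lipschitz with a unique zero $x^*$. Then $F\in\cE(M,\mu)$ for some $M$ if and only if there is $C\ge1$ such that $\|y(s)-x^*\|\le C\e^{-\mu s}\|x_0-x^*\|$ for all $x_0$ and $s$.
\item[(d)] Let $f$ be $\mu$-PL and $0<\alpha\le2$. Then the base flow of $\nabla f$ exists on $[0,\infty)$, converges to a global minimum point, and satisfies
\begin{equation}\label{integral}
\int_0^\infty g(s)^\alpha\dd s\le\frac{g(0)^\alpha}{\alpha\mu}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) Differentiation shows that $\e^{2cs}\|y(s+h)-y(s)\|^2$ is nonincreasing. Divide by $h^2$ and let $h\to0$. The speed is then bounded on bounded intervals, which excludes blow-up.

(b) Put $\Delta=f(y)-f^*$ and $D=\frac12{\rm dist}(y,X^*)^2$. Convexity gives $D'\le-\Delta\le-\mu D$ and $\mu D\le\Delta\le g\sqrt{2D}$. Hence
\[
\int_r^\infty\Delta\le D(r)\le\e^{-\mu r}D(0)\le\frac{2}{\mu^2}\e^{-\mu r}g(0)^2.
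\]
By (a), $g$ is nonincreasing. Since $\Delta'=-g^2$, one has $\Delta(u)\ge(s-u)g(s)^2$ for $u\le s$. For $s\ge2/\mu$, the choice $r=s-2/\mu$ yields $g(s)^2\le\e^{2-\mu s}g(0)^2$. For $s<2/\mu$, this bound follows from $g(s)\le g(0)$.

(c) If $F\in\cE(M,\mu)$, use $\|y(s)-x^*\|\le\int_s^\infty g$ and $g(0)\le L\|x_0-x^*\|$. Conversely, put $s_0=\ln(2C)/\mu$. By (a) with $c=-L$,
\[
\|x_0-x^*\|\le2\|y(s_0)-x_0\|\le2\e^{Ls_0}g(0)/L.
\]
Therefore $g(s)\le L\|y(s)-x^*\|\le2C\e^{Ls_0}\e^{-\mu s}g(0)$.

(d) With $\Delta=f(y)-f^*>0$, one has $g^\alpha\le-\Delta'(2\mu\Delta)^{\alpha/2-1}$. On the interval of existence this gives
\[
\int_0^sg^\alpha\le\frac{(2\mu\Delta(0))^{\alpha/2}}{\alpha\mu}\le\frac{g(0)^\alpha}{\alpha\mu}.
\]
The case $\alpha=1$ bounds the length of the trajectory. So the flow is global and converges to a critical point, which is a global minimum point by the PL inequality.
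\end{proof}

The second lemma turns a prescribed speed into an objective function. A similar construction for convex functions appears in \cite[Lemma 2.7]{siegel}.

\begin{lemma}\label{lem2}
Let $g:[0,\infty)\to(0,\infty)$ satisfy (\ref{env}), and let $\ln g$ be Lipschitz. Then there is a function $f:\R\to\R$ with a Lipschitz gradient $\nabla f\in\cE(M,\mu)$ such that $g$ is the speed of one of its trajectories. The only critical point of $f$ is its minimum point $0$.
\end{lemma}
\begin{proof}
Set $g(s)=g(0)\e^{-\mu s}$ for $s<0$. Then (\ref{env}) holds for all real $r\le s$, and $y(s)=\int_s^\infty g$ is a decreasing diffeomorphism of $\R$ onto $(0,\infty)$. Define an odd function $F$ by $F(y(s))=g(s)$ and $F(0)=0$. It is continuous, and on $(0,\infty)$ it is locally Lipschitz with the bounded derivative $-g'/g$. Thus $F$ is Lipschitz. Every nonconstant trajectory is a time shift of $\pm y$, so $F\in\cE(M,\mu)$. Take $f(x)=\int_0^xF$.
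\end{proof}

\section{Analysis of finite-time GM}\label{sec3}
From now on $\alpha>0$, $\rho>0$, and the base flow exists on $[0,\infty)$. All the algorithms have the form
\begin{equation}\label{gm}
\dot x=-\theta\frac{F(x)}{\|F(x)\|^\alpha},\qquad x(0)=x_0,
\end{equation}
with a continuous gain $\theta\ge0$. The \emph{convergence time} $T\le\infty$ is the length of the maximal interval on which the solution exists with $F(x)\ne0$. When a zero of $F$ is reached, the state is held there.

The gain only changes the clock of the base flow, a point of view also taken in \cite{cortes,attouch}. Write
\[
G=g^\alpha,\qquad\Psi(s)=\int_0^sG,\qquad W=\Psi(\infty)\le\infty.
\]
Given a solution of (\ref{gm}), put $s(t)=\int_0^t\theta/\|F(x)\|^\alpha$. Both $x(t)$ and $y(s(t))$ solve $\dot z=-\dot s(t)F(z)$, so
\begin{equation}\label{clock}
x(t)=y(s(t)),\quad\dot s=\frac{\theta}{G(s)},\quad\Psi(s(t))=\int_0^t\theta.
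\end{equation}
Conversely, (\ref{clock}) defines a solution as long as $\int_0^t\theta<W$. The finite-time GM of \cite{cwc} is the case $\theta\equiv\rho$.

\begin{theorem}\label{thm1}
For $\theta\equiv\rho$, one has $T=W/\rho$. If $F\in\cE(M,\mu)$, then
\begin{equation}\label{datko}
W\le c\,\|F(x_0)\|^\alpha\quad\text{for all }x_0
\end{equation}
with $c=M^\alpha/(\alpha\mu)$. Conversely, if $F$ is one-sided Lipschitz with constant $L$ and (\ref{datko}) holds for some $c>0$, then $F\in\cE(\e^{Lc+1/\alpha},1/(\alpha c))$.
\end{theorem}
\begin{proof}
The first two claims follow from (\ref{clock}) and (\ref{env}). The converse follows the argument of Datko \cite{datko}. Put $R(s)=\int_s^\infty G$. Applying (\ref{datko}) at $y(s)$ gives $R\le-cR'$, so $R(s)\le c\,\e^{-s/c}G(0)$. For $s\ge c$, Lemma \ref{lem1}(a) gives $R(s-c)\ge c\,\e^{-\alpha Lc}G(s)$. Hence
\[
G(s)\le\e^{\alpha Lc+1-s/c}G(0).
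\]
For $s<c$, the same inequality follows directly from Lemma \ref{lem1}(a).
\end{proof}

\section{Analysis of fixed-time GM}\label{sec4}
Both designs of \cite{cwc} combine (\ref{gm}) with a gain of the form
\begin{equation}\label{gain}
\theta=\rho\,k*\|F(x)\|^\alpha.
\end{equation}
A \emph{kernel} $k$ will mean a positive nonincreasing function on $(0,\infty)$ for which $K(t)=\int_0^tk$ is finite.

\begin{lemma}\label{lem3}
Algorithm (\ref{gm}), (\ref{gain}) has a unique maximal solution. If $T<\infty$, then $s(t)\to\infty$ as $t\to T$. In that case, if the base flow converges, the algorithm reaches the same limit at time $T$.
\end{lemma}
\begin{proof}
The function $Q=G\circ\Psi^{-1}$ is positive and locally Lipschitz on $[0,W)$. By (\ref{clock}), the algorithm is equivalent to the Volterra equation
\begin{equation}\label{volterra}
v=\rho\,K*Q(v),\qquad v(t)=\Psi(s(t))\in[0,W).
\end{equation}
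Picard iteration gives a unique maximal solution. It is increasing, and it can be continued as long as it stays in a compact subset of $[0,W)$. So $T<\infty$ forces $v\to W$, that is, $s\to\infty$.
\end{proof}

The following abbreviations are used in the rest of the paper:
\[
\gamma=\alpha\mu,\qquad\kappa=\alpha\rho\mu,\qquad N=M^\alpha,
\]
\[
\ell(t)=\ln G(s(t)),\qquad\Phi(t)=\ell(t)+\gamma s(t).
\]
The functions $\ell$ and $\Phi$ are locally Lipschitz on $[0,T)$. Along a solution, (\ref{env}) reads
\begin{equation}\label{budget}
\Phi(t)-\Phi(r)\le\ln N,\qquad0\le r\le t<T.
\end{equation}
The \emph{worst-case time} $T^*$ is the supremum of $T$ over all $F\in\cE(M,\mu)$ and all initial points.

\subsection{Second-order design}
The kernel $k(t)=\e^{-\lambda t}$ with $\lambda\ge0$ gives
\begin{equation}\label{second}
\left\{\begin{array}{l}
\dot x=-\theta F(x)/\|F(x)\|^\alpha,\\[2pt]
\dot\theta=-\lambda\theta+\rho\|F(x)\|^\alpha,\quad\theta(0)=0.
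\end{array}\right.
\end{equation}

\begin{theorem}\label{thm2}
Let $\lambda^2<4\kappa$ and $\omega=\sqrt{\kappa-\lambda^2/4}$. For every $F\in\cE(M,\mu)$, algorithm (\ref{second}) reaches a zero of $F$ in a fixed time, and
\begin{equation}\label{exact}
T^*=\frac1\omega\Big(\frac\pi2+\arctan\frac{\lambda}{2\omega}\Big)+\frac{\alpha\ln M}{2\sqrt\kappa-\lambda}.
\end{equation}
This value is attained by a function of one variable with a Lipschitz gradient, which is $\mu x^2/2$ when $M=1$. If $\lambda^2\ge4\kappa$, then $T=\infty$ for $f(x)=\mu x^2/2$ and every $x_0\ne0$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} The running minimum $B(t)=\min_{r\le t}\e^{\Phi(r)}$ is positive, nonincreasing and locally Lipschitz. Define
\[
m=\frac{G(s)\e^{\gamma s}}{B},\qquad\xi=\sqrt{\frac\gamma\rho}\;\frac{\theta\,\e^{\gamma s}}{B}.
\]
Then $1\le m\le N$ by (\ref{budget}). Moreover $\xi\ge0$ and $\dot s=\sqrt{\rho/\gamma}\,\xi/m$. For almost every $t<T$,
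\begin{equation}\label{riccati}
\dot\xi=\sqrt\kappa\Big(m+\frac{\xi^2}{m}\Big)-\lambda\xi-\frac{\dot B}{B}\,\xi.
\end{equation}
The last term, including its sign, is nonnegative. The minimum of $m+\xi^2/m$ over $[1,N]$ is taken at $m_*(\xi)=\min\{N,\max\{1,\xi\}\}$. Therefore $\dot\xi\ge h(\xi)$, where
\[
h(\xi)=\begin{cases}
\sqrt\kappa\,(1+\xi^2)-\lambda\xi,&0\le\xi\le1,\\
(2\sqrt\kappa-\lambda)\,\xi,&1\le\xi\le N,\\
\sqrt\kappa\,(N+\xi^2/N)-\lambda\xi,&\xi\ge N.
\end{cases}
\]
The function $h$ is continuous, and it is positive because $\lambda<2\sqrt\kappa$. Hence $T\le\int_0^\infty{\rm d}\xi/h(\xi)$. Substitute $p=\sqrt\kappa\,\xi$ on the first piece and $p=\sqrt\kappa\,\xi/N$ on the third. This gives
\[
\int_0^\infty\frac{{\rm d}\xi}{h(\xi)}=\int_0^\infty\frac{{\rm d}p}{p^2-\lambda p+\kappa}+\frac{\ln N}{2\sqrt\kappa-\lambda},
\]
which is the right side of (\ref{exact}). Call it $\tau$. By Lemma \ref{lem3}, a zero of $F$ is reached at the time $T\le\tau$.

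\emph{Attainment.} Let $\xi$ solve $\dot\xi=h(\xi)$ with $\xi(0)=0$, so that $\xi\to\infty$ as $t\to\tau$. Put
\[
m=m_*(\xi),\qquad s(t)=\sqrt{\rho/\gamma}\int_0^t\xi/m.
\]
Since $\int^\infty\xi\dd\xi/h(\xi)=\infty$, the function $s$ maps $[0,\tau)$ increasingly onto $[0,\infty)$. Define
\[
G(s(t))=m(t)\,\e^{-\gamma s(t)},\qquad\theta=\sqrt{\rho/\gamma}\;\xi\,\e^{-\gamma s}.
\]
Then $\dot s=\theta/G$, $\theta(0)=0$, and
\[
\dot\theta=\sqrt{\rho/\gamma}\;\e^{-\gamma s}\big(\sqrt\kappa\,m-\lambda\xi\big)=\rho G-\lambda\theta.
\]
The function $g=G^{1/\alpha}$ satisfies (\ref{env}) because $1\le m\le N$. While $1\le\xi\le N$, both $s$ and $\ln m$ are affine in $t$, and elsewhere $m$ is constant. So $\ln g$ is continuous and piecewise affine in $s$, with at most three pieces. Lemma \ref{lem2} provides a function with this speed, and by Lemma \ref{lem3} its convergence time is $\tau$. If $M=1$, then $g=\e^{-\mu s}$ and the function is $\mu x^2/2$.

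\emph{Large damping.} For $f(x)=\mu x^2/2$, the function $B$ is constant and $m\equiv1$. If $\lambda^2\ge4\kappa$, then (\ref{riccati}) has a positive equilibrium. Thus $\xi$ and $\dot s$ stay bounded, and $T=\infty$ by Lemma \ref{lem3}.
\end{proof}

\begin{remark}\label{rem1}
Theorem \ref{thm2} compares with earlier results as follows.
\begin{itemize}
\item For $\mu$-strongly convex functions, only the first term of (\ref{exact}) remains. It is always smaller than (\ref{old}), by the factor $2\sqrt{L/\mu}$ when $\lambda=0$. The admissible range of $\lambda^2$ is $L/\mu$ times larger. Neither can be improved for any $L\ge\mu$, since $\mu x^2/2$ is extremal.
\item The general-$\alpha$ bounds of \cite{cwc} are printed with $4/\alpha$ where (\ref{old}) has $\alpha$, under the condition $\lambda^2<8\rho\mu^2/(\alpha L)$. Differentiating the function $V^{\alpha/2}$ used there gives the factor $\alpha$, and the printed form cannot hold. Indeed, $f=x^2/2$, $\alpha=\rho=1$ and $\lambda=2$ meet the printed condition, while $x(t)=(1+t)\e^{-t}x_0$. For $\alpha=2$, (\ref{old}) is the bound derived in the proof of \cite[Theorem 3]{cwc}.
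\item By Lemma \ref{lem1}(b), convex functions with quadratic growth are covered whenever $\lambda^2<2\alpha\rho\mu$. By Lemma \ref{lem1}(c), so is every globally exponentially stable Lipschitz system with rate $\mu$ when $\lambda^2<4\alpha\rho\mu$. The primal-dual dynamics of \cite{qu} are an instance.
\item The scalings in \cite{gargpanagou,ozaslan,garg26} have the form $\dot x=-F/\psi(\|F\|)$. For $F(x)=\mu x$, the supremum of their convergence times is $\mu^{-1}\int_0^\infty\psi(r)\dd r/r$. If the tuning is fixed and $\mu\to0$, this grows like $1/\mu$, as does (\ref{old}) with $\lambda=0$. The true time of the undamped design grows only like $1/\sqrt\mu$.
\end{itemize}
\end{remark}

\begin{example}
The quadratic $f=x_1^2+2x_1x_2+4x_2^2$ is simulated in \cite{cwc} with $\alpha=1$, $\rho=10$ and $\lambda=1$. The time reported there is about $0.45$, against an estimate of $1.51$. The smallest eigenvalue of the Hessian is $5-\sqrt{13}$, so (\ref{exact}) gives $0.461$. No fixed-time guarantee is obtained in \cite{cwc} for the Zakharov function, whose gradient is not globally Lipschitz. That function is the sum of $\|x\|^2$ and a convex function. So (\ref{exact}) applies with $M=1$ and $\mu=2$, and gives $T<0.38$ for the same parameters in every dimension.
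\end{example}

\begin{example}
Let $\alpha=\rho=\mu=1$, $\lambda=0$ and $c=\sqrt M>1$. An extremal objective is the even nonconvex function with
\[
\nabla f(x)=\begin{cases}x,&0\le x\le c,\\2c-x,&c\le x\le2c-1,\\x-2c+2,&x\ge2c-1.\end{cases}
\]
The quantity $\e^sg(s)$ is constant on the outer pieces and grows by the factor $c^2$ on the middle one, so $\nabla f\in\cE(M,1)$. For $x>0$, algorithm (\ref{second}) is $\ddot x=-\nabla f(x)$. From $x_0=2c-2+\sqrt2$, the three pieces take the times $\pi/4$, $\ln c$ and $\pi/4$. Their sum agrees with (\ref{exact}).
\end{example}

\subsection{Fractional-order design}
The kernel $k(t)=t^{\beta-1}/\Gamma(\beta)$ with $0<\beta<1$ gives the integral form of
\begin{equation}\label{frac}
\left\{\begin{array}{l}
\dot x=-\theta F(x)/\|F(x)\|^\alpha,\\[2pt]
{\mathscr D}^\beta\theta=\rho\|F(x)\|^\alpha,\quad\theta(0)=0.
\end{array}\right.
\end{equation}
The case without overshoot is considered first. For any kernel, let $\varphi$ solve the linear equation $\varphi=1-\kappa K*\varphi$, and let $t_\varphi\le\infty$ be its first positive zero. The comparison with $\varphi$ is the idea of \cite{reaching,cwc}. It becomes exact when the distance to the minimum point is replaced by $\int_s^\infty G$.

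\begin{theorem}\label{thm3}
Let $F\in\cE(1,\mu)$, or let $F=\nabla f$ with a $\mu$-PL function $f$ and $\alpha\le2$. Then algorithm (\ref{gm}), (\ref{gain}) has $T\le t_\varphi$, with equality for $F(x)=\mu x$. In particular, the exact worst-case time of (\ref{frac}) on either class is $z_\beta\,\kappa^{-1/(1+\beta)}$.
\end{theorem}
\begin{proof}
In both cases (\ref{integral}) holds for every initial point. On $[0,T)$, put
\[
V(t)=\int_{s(t)}^\infty G>0,\qquad q(t)=\rho G(s(t))-\kappa V(t).
\]
Applying (\ref{integral}) at $x(t)$ gives $q\ge0$. By (\ref{volterra}), $V=W-K*(\kappa V+q)$. Substitution shows that the unique solution of this linear equation is
\[
V=W\varphi-\varphi*k*q.
\]
If $t_\varphi<T$, then $V(t_\varphi)\le0$, which is impossible. Hence $T\le t_\varphi$.

For $F(x)=\mu x$, one has $q=0$ and $V=W\varphi$. If $T$ is finite, Lemma \ref{lem3} gives $\varphi(T)=0$. So $T=t_\varphi$ in this case. Finally, for (\ref{frac}) the Laplace transform of $\varphi$ is $p^\beta/(p^{1+\beta}+\kappa)$. By (\ref{ml}), $\varphi(t)=E_{1+\beta,1}(-\kappa t^{1+\beta})$.
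\end{proof}

For $M>1$, this comparison works with $\kappa/M^\alpha$ in place of $\kappa$, and the resulting bound grows like a power of $M$. The true growth is logarithmic. Since a gain with memory has no scalar equation like (\ref{riccati}), a different argument is needed.

Suppose that there is a real number $a$ for which $\nu(u)=\kappa k(u)\e^{-au}$ satisfies
\begin{equation}\label{tilt}
\int_0^\infty u\,\nu(u)\dd u=1,\qquad\nu_2:=\int_0^\infty u^2\nu(u)\dd u<\infty.
\end{equation}
Put $\nu_0=\int_0^\infty\nu$ and $P(t)=\int_0^tu\,\nu(u)\dd u$, and define
\[
\Lambda=a+\nu_0,\quad C=1+\max\{a,0\}\nu_2+2\nu_0\int_0^\infty|\ln P|.
\]
The constant $C$ is finite, because $P(t)/t^2$ is bounded away from zero near $t=0$ and $\int_0^\infty(1-P)=\nu_2$. Neither $\Lambda$ nor $C$ depends on $M$.

\begin{theorem}\label{thm4}
Let the kernel satisfy (\ref{tilt}). If $\Lambda>0$, the worst-case time of algorithm (\ref{gm}), (\ref{gain}) on $\cE(M,\mu)$ satisfies
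\begin{equation}\label{twosided}
\frac{\alpha\ln M}{\Lambda}\le T^*\le\frac{\alpha\ln M+C}{\Lambda}.
\end{equation}
The lower bound already holds for functions of one variable with a Lipschitz gradient. If $\Lambda\le0$, then $T=\infty$ for $f(x)=\mu x^2/2$ and every $x_0\ne0$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix $0<b<T$, and define on $[0,b]$ the weight
\[
w(t)=\int_0^t\!\!\int_t^b\nu(q-r)\dd q\dd r.
\]
For a given $u=q-r$, the admissible values of $r$ form an interval of length at most $u$. The length equals $u$ if $u\le\min\{t,b-t\}$. Hence
\begin{equation}\label{wbounds}
P(\min\{t,b-t\})\le w(t)\le1.
\end{equation}
Also $w(0)=0$ and $w(b-t)=w(t)$. The derivative $\dot w(t)=\int_0^{b-t}\nu-\int_0^t\nu$ is nonnegative on $[0,b/2]$. Integration by parts and (\ref{budget}) therefore give
\begin{equation}\label{step1}
\int_0^bw\dot\Phi=\int_0^{b/2}\dot w(t)\big[\Phi(b-t)-\Phi(t)\big]\dd t\le\ln N.
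\end{equation}

The two parts of $\dot\Phi=\dot\ell+\gamma\dot s$ are now estimated separately. Double integrals are taken over $0<r<t<b$. By Fubini's theorem,
\begin{equation}\label{step2}
\int_0^bw\dot\ell=\iint\nu(t-r)\big[\ell(t)-\ell(r)\big].
\end{equation}
By (\ref{clock}) and (\ref{gain}), $\gamma\dot s(t)=\kappa\int_0^tk(t-r)\e^{\ell(r)-\ell(t)}\dd r$. Put
\[
Z(r,t)=\ln w(t)+a(t-r)+\ell(r)-\ell(t).
\]
Then
\begin{equation}\label{step3}
\int_0^bw\,\gamma\dot s=\iint\nu(t-r)\,\e^{Z}\ge\iint\nu(t-r)(1+Z).
\end{equation}
When (\ref{step2}) and (\ref{step3}) are added, the unknown function $\ell$ cancels. Together with (\ref{step1}) and $\ln w\le0$, this yields
\[
\ln N\ge\int_0^b(b-u)(1+au)\nu(u)\dd u+\nu_0\int_0^b\ln w.
\]
By (\ref{tilt}), the first integral equals
\[
\Lambda b-\int_0^\infty\min\{u,b\}(1+au)\nu(u)\dd u,
\]
which is at least $\Lambda b-1-\max\{a,0\}\nu_2$. By (\ref{wbounds}), $\int_0^b\ln w\ge-2\int_0^\infty|\ln P|$. Thus $\Lambda b\le\ln N+C$ for every $b<T$.

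\emph{Lower bound.} Let $M>1$, and fix $b>0$ with $\Lambda b<\ln N$. For $0<\varepsilon<b$, define on $[0,b]$
\[
\ell(t)=a\max\{t,\varepsilon\},\quad\theta=\rho\,k*\e^{\ell},\quad s(t)=\int_0^t\theta\,\e^{-\ell}.
\]
Set $G(s(t))=\e^{\ell(t)}$, and continue $G$ beyond $s(b)$ by keeping $\e^{\gamma s}G(s)$ constant. For $r\le t$, one has $\ell(r)-\ell(t)\le|a|\varepsilon-a(t-r)$. So $\gamma\dot s\le\e^{|a|\varepsilon}\nu_0$, and for $0\le r\le t\le b$,
\[
\Phi(t)-\Phi(r)\le\Lambda b+|a|\varepsilon+(\e^{|a|\varepsilon}-1)\nu_0b.
\]
For small $\varepsilon$ this is at most $\ln N$, so $g=G^{1/\alpha}$ satisfies (\ref{env}). The function $\ln g$ is Lipschitz in $s$, because $\ell$ is constant on $[0,\varepsilon]$ and $\dot s$ is bounded away from zero on $[\varepsilon,b]$. Lemma \ref{lem2} provides a function with speed $g$. For that function, the pair $(s,\theta)$ gives the solution of the algorithm on $[0,b]$. Hence $T>b$.

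\emph{The case $\Lambda\le0$.} The function $\zeta=\e^{-at}\varphi$ satisfies $\dot\zeta=-a\zeta-\nu*\zeta$, with $\zeta(0)=1$ and $\dot\zeta(0)=-a\ge\nu_0>0$. If $\dot\zeta$ had a first zero $t_1$, then $\zeta$ would be increasing on $[0,t_1]$. This would give
\[
\dot\zeta(t_1)\ge\Big(-a-\int_0^{t_1}\nu\Big)\zeta(t_1)>0,
\]
a contradiction. So $\varphi$ has no zero, and Theorem \ref{thm3} gives $T=\infty$.
\end{proof}

\begin{corollary}
Let $a=(\beta\kappa)^{1/(1+\beta)}$. The worst-case time of algorithm (\ref{frac}) on $\cE(M,\mu)$ satisfies
\[
\frac{\alpha\beta}{1+\beta}\ln M\le a\,T^*\le\frac{\alpha\beta}{1+\beta}\ln M+14.
\]
\end{corollary}
\begin{proof}
With this $a$, the function $u\,\nu(u)$ is the Gamma density of shape $1+\beta$ and rate $a$. Thus (\ref{tilt}) holds, with $\nu_0=a/\beta$, $\nu_2=(1+\beta)/a$ and $\Lambda=a(1+\beta)/\beta$. This Gamma law is stochastically smaller than the sum of two independent exponential variables of rate $a$. Therefore $P(t)\ge(1-\e^{-at/2})^2$ and $\int_0^\infty|\ln P|\le2\pi^2/(3a)$. It follows that $C\le2+\beta+4\pi^2/(3\beta)$, and hence $C/\Lambda\le14/a$.
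\end{proof}

\begin{remark}\label{rem2}
Three points about Theorem \ref{thm4} are worth noting.
\begin{itemize}
\item The number $\Lambda$ is the minimum of $p+\kappa{\mathscr L}\{k\}(p)$ over real $p$. So $\Lambda>0$ means that the characteristic equation has no real root, which is the classical criterion in the oscillation theory of linear equations \cite{gyori}. For $k=\e^{-\lambda t}$, one finds $a=\sqrt\kappa-\lambda$ and $\Lambda=2\sqrt\kappa-\lambda$, in agreement with (\ref{exact}).
\item The exponential tilting and the use of $\e^Z\ge1+Z$ in (\ref{step3}) are borrowed from the variational theory of principal eigenvalues of Donsker and Varadhan \cite{dv}.
\item Say that a kernel has \emph{long memory} if $\int_0^\infty uk(u)\dd u=\infty$. In that case $\int_0^\infty uk(u)\e^{-au}\dd u$ decreases continuously from $\infty$ to $0$ on $a>0$. So for every $\kappa$, (\ref{tilt}) holds with some $a>0$, and $\Lambda>0$. This covers (\ref{frac}), and (\ref{second}) with $\lambda=0$. By (\ref{ml}), it also covers the law ${\mathscr D}^\beta\theta=-\lambda\theta+\rho\|F\|^\alpha$, whose kernel is $t^{\beta-1}E_{\beta,\beta}(-\lambda t^\beta)$. A fractional gain therefore tolerates any damping, and no knowledge of $\mu$ is needed to make it converge in a fixed time.
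\end{itemize}
\end{remark}

\subsection{Necessity of the assumption}
Among one-sided Lipschitz fields, the classes $\cE(M,\mu)$ contain every problem that these designs solve in a fixed time.

\begin{theorem}\label{thm5}
Let $F$ be one-sided Lipschitz, and fix $\alpha$, $\rho$ and a kernel with long memory. The following statements are equivalent.
\begin{itemize}
\item[(i)] The convergence time of algorithm (\ref{gm}), (\ref{gain}) is bounded over all initial points.
\item[(ii)] $F\in\cE(M,\mu)$ for some $M\ge1$ and $\mu>0$.
\end{itemize}
If $F=\nabla f$, the algorithm reaches a global minimum point from every initial point in a fixed time if and only if $f$ is $\mu$-PL for some $\mu>0$. Both necessity statements hold for every kernel, including that of (\ref{second}) with $\lambda>0$.
\end{theorem}
\begin{proof}
Statement (ii) implies (i) by Theorem \ref{thm4} and Remark \ref{rem2}.

Now let the kernel be arbitrary, and suppose that $T\le\bar T<\infty$ for all $x_0$. Lemma \ref{lem1}(a) gives $G'\le\alpha LG$ almost everywhere, so $Q(v)\le G(0)+\alpha Lv$. By (\ref{volterra}),
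\[
v(t)\le\rho K(\bar T)\int_0^t\big(G(0)+\alpha Lv(r)\big)\dd r,\qquad t<T.
\]
With $c_0=\rho\bar TK(\bar T)$, Gronwall's inequality yields $v(t)\le c_0\e^{\alpha Lc_0}G(0)$. By Lemma \ref{lem3}, $v(t)\to W$ as $t\to T$. So (\ref{datko}) holds with a constant independent of $x_0$, and Theorem \ref{thm1} gives (ii).

Let $F=\nabla f$. If a global minimum point is always reached in a fixed time, then (ii) holds and the base flow has the same limit as the algorithm. Hence
\[
f(x_0)-f^*=\int_0^\infty g^2\le\frac{M^2}{2\mu}\|\nabla f(x_0)\|^2,
\]
which is a PL inequality. Conversely, let $f$ be PL. Lemma \ref{lem1}(d) and Theorem \ref{thm1}, both applied with the exponent $2$, give (ii). Then (i) holds for the given $\alpha$, and the limit is a global minimum point by Lemmas \ref{lem1}(d) and \ref{lem3}.
\end{proof}

\begin{remark}
For a Lipschitz field with a unique zero, Theorem \ref{thm5} and Lemma \ref{lem1}(c) show that fixed-time convergence of (\ref{frac}) is equivalent to global exponential stability of the base flow. For convex functions with a minimum point, the PL inequality is equivalent to quadratic growth \cite{bolte}. Quadratic growth is thus the exact extent to which the designs of \cite{cwc} go beyond strong convexity. For instance, no choice of $\alpha$, $\rho$ and the kernel gives a fixed time for $x^4$ or for $\sqrt{1+x^2}$.
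\end{remark}

\section{Conclusion}\label{sec5}
The adaptive-gain GMs of \cite{cwc} convert exponential decay of the speed of a flow into fixed-time convergence, and for one-sided Lipschitz fields this decay is also necessary. Convexity, a global Lipschitz constant and a gradient structure are not needed for the time bounds. The worst-case time of the second-order design has been computed exactly, together with its damping threshold. For gains with memory, the threshold and the coefficient of $\ln M$ are both determined by the minimum of the characteristic function on the real axis. Two questions remain open:
\begin{itemize}
\item finding the exact additive term in (\ref{twosided}) for the fractional-order design with $M>1$;
\item finding the exact worst-case time over convex functions with a given quadratic growth constant, for which only upper bounds are proved here.
\end{itemize}

\end{document}
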